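\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Db}{\overline{D}}
\newcommand{\td}{\tilde{\delta}}

\title{A Short Convergence Proof for\\ Parameter-Free AdaGrad and Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
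AdaGrad++ and Adam++ replace the learning rate of AdaGrad and Adam by the distance that the iterates have travelled. Tao et al.\ established high-probability guarantees for both methods in stochastic convex optimization. However, their analysis needs three separate regret calculations and imports a time-uniform empirical Bernstein inequality. In this paper, we give one short, self-contained proof for AdaGrad++ and both variants of Adam++. It rests on the observation that, in every coordinate, the squared momenta sum to at most the squared gradients, whose sum is in turn controlled by the preconditioner. The proof has explicit constants, does not need the condition $\beta_1<\sqrt{\beta_2}$, and extends in a few lines to constant momentum. Our statement keeps four terms or factors that occur in the original derivation but are dropped from its printed conclusions, and we show by example that each is needed.
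\end{abstract}

\section{Introduction}

AdaGrad \citep{duchi} and Adam \citep{kingma} rescale each coordinate of a stochastic gradient using the gradients seen so far, and they are standard tools for training large models. Both still leave a global learning rate to the user. A good value depends on the distance to a solution, which is not known in advance.

Parameter-free methods estimate this distance during the run \citep{ivgi,defazio,prodigy}. Building on the distance over gradients (DoG) rule of \citet{ivgi}, \citet{tao} introduced the coordinatewise methods AdaGrad++ and Adam++. Their main results, Theorems 3.2 and 4.1 of that paper, bound the optimality gap with high probability when the objective is convex and the stochastic gradients are locally bounded.

Although the methods are simple, their existing analysis is long. AdaGrad++ and the two cases of Adam++ each receive their own calculation. For Adam++, the moving averages are expanded into sums over the whole history, and the resulting multiple sums are rearranged. The noise is handled by a lemma of \citet{ivgi} that relies on the confidence sequences of \citet{howard}. We know of no later proof of these theorems.

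This paper gives a single argument in which no moving average is expanded. Table~\ref{tab:compare} compares it with the closest analyses. Our contributions are the following.
\begin{itemize}
\item We prove the guarantees for AdaGrad++ and for both cases of Adam++ together (Theorem~\ref{thm:main}). The only result that we quote is Ville's maximal inequality. Four omissions in the printed statements of \citet{tao} have to be repaired, as Appendix~\ref{app:discussion} shows.
\item The proof needs no relation between $\beta_1$ and $\beta_2$. It also avoids a factor $\sqrt{\log\tau}$ that the original proof incurs in Case~2 and that does not appear in the original statement.
\item Changing one step gives the same guarantee for constant momentum (Theorem~\ref{thm:constant}), which the analysis of \citet{tao} does not cover.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Convex analyses of the methods closest to Adam++. A check mark means that the analysis has the property, a cross that it does not, and a dash that the question does not arise.}\label{tab:compare}
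\medskip
\begin{tabular}{lcccc}
\toprule
 & distance-based & one estimate for & allows & concentration\\
 & step size & both preconditioners & $\beta_1\ge\sqrt{\beta_2}$ & proved directly\\
\midrule
\citet{alacaoglu} & $\times$ & $\times$ & $\times$ & --\\
\citet{ivgi} & \checkmark & -- & -- & $\times$\\
\citet{tao} & \checkmark & $\times$ & $\times$ & $\times$\\
This work & \checkmark & \checkmark & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notation.} Vectors are set in boldface, and their squares, square roots, quotients and maxima are taken coordinatewise. Time indices start at $0$, and logarithms are natural. The symbol $\tilde O(\cdot)$ suppresses logarithmic factors and constants that depend on $\beta_1,\beta_2,\lambda$.

\section{Review of the existing proof and preview of the new proof}

Consider one coordinate of an update $x_{k+1}=x_k-\eta_km_k/(\delta+s_k)$, where $m_k$ is a moving average of the gradients $g_k$ with parameter $\beta_{1k}=\beta_1\lambda^k$. A convergence proof must bound $\sum_k m_k^2/(\delta+s_k)$, pass from $m_k$ to $g_k$, control the noise, and account for the growth of $\eta_k$.

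For the first two tasks, \citet{tao} follow \citet{reddi}. They write out $m_k$ and $s_k$ in terms of past gradients and compare the two expansions. In Case~2, this produces a geometric series with ratio $\beta_1/\sqrt{\beta_2}$ and then a harmonic sum. They also solve the one-step inequality for the gradient, which puts a varying factor $1/(1-\beta_{1k})$ into the telescoping sum and creates a cross term. For the last two tasks they quote Lemmas 7 and 3 of \citet{ivgi}.

\medskip
\noindent\textbf{Preview of our proof.} We compare running sums of squares. For all three methods,
\[
\sum_{k\le t}m_k^2\;\le\;\sum_{k\le t}g_k^2\;\le\;\kappa^2s_t^2
\]
with a constant $\kappa$. The usual AdaGrad calculation therefore applies directly to the sequence $m_k$, and the same comparison bounds the quadratic term in the noise estimate. Passing from $m_k$ to $g_k$ takes one line, because $g_k-m_k=\beta_1\lambda^k(g_k-m_{k-1})$ is summable. The noise is controlled by an elementary product supermartingale, and the growth of $\eta_k$ by a one-step recursion.

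\section{AdaGrad++ and Adam++: a common guarantee}

In this section, we recall the methods of \citet{tao} and then state the convergence theorem.

\subsection{Algorithm}

Let $f:\RR^d\to\RR$ be convex, with stochastic gradient oracle $\mathcal G$. The inputs are $\xb_0\in\RR^d$, $\eta_0,\delta>0$, $\beta_1,\beta_2\in[0,1)$ and $\lambda\in(0,1]$. Put $\beta_{1t}=\beta_1\lambda^t$ and $\mb_{-1}=\vb_{-1}=\mathbf 0$. For $t=0,\dots,T$, Adam++ draws $\gb_t=\mathcal G(\xb_t)$ and sets
\[
\eta_t=\max\Big\{\eta_0,\ \max_{k\le t}\frac{\|\xb_k-\xb_0\|_2}{\sqrt d}\Big\},\qquad
\mb_t=\beta_{1t}\mb_{t-1}+(1-\beta_{1t})\gb_t,\qquad
\xb_{t+1}=\xb_t-\frac{\eta_t\mb_t}{\delta+\sbb_t}.
\]
There are two choices of $\sbb_t$, and we attach a constant $\kappa\ge1$ to each:
\begin{align*}
\textbf{Case 1:}\quad&\sbb_t^2=\textstyle\sum_{k\le t}\gb_k^2, &&\kappa=1;\\
\textbf{Case 2:}\quad&\sbb_t^2=(t+1)\max_{k\le t}\vb_k,\quad \vb_k=\beta_2\vb_{k-1}+(1-\beta_2)\gb_k^2, &&\kappa=(1-\beta_2)^{-1/2}.
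\end{align*}
AdaGrad++ is Case~1 with $\beta_1=0$. In both cases, $\eta_t$ and the coordinates of $\sbb_t$ are nondecreasing in $t$.

\subsection{Convergence Guarantee}

Let $\cF_t=\sigma(\gb_0,\dots,\gb_{t-1})$, so that $\xb_t$ is $\cF_t$-measurable. We work with the oracle model of \citet{ivgi} and \citet{tao}.

\begin{assumption}\label{asp:oracle}
Almost surely, $\bar\gb_t:=\EE[\gb_t\mid\cF_t]\in\partial f(\xb_t)$ and $\|\gb_t\|_2\le l(\xb_t)$, where $l:\RR^d\to\RR$ is continuous.
\end{assumption}

Given a reference point $\xb^*$ and a confidence parameter $\td$, write
\begin{gather*}
W_t=\sum_{k<t}\eta_k,\qquad
\overline\xb_t=\frac1{W_t}\sum_{k<t}\eta_k\xb_k,\qquad
\theta_t=\log\frac{60\log(6t)}{\td},\qquad
\Lambda=1+\log\frac{\eta_T}{\eta_0},\\
D_t=\max_{k\le t}\|\xb_k-\xb^*\|_\infty,\qquad
\Db_t=\max_{k\le t}\|\xb_k-\xb^*\|_2 .
\end{gather*}

\begin{theorem}\label{thm:main}
Run AdaGrad++, or either case of Adam++ with $\lambda<1$, under Assumption~\ref{asp:oracle}. Let $T\ge1$ and $\tau\in\arg\max_{1\le t\le T}W_t/\eta_t$. Fix any $\td\in(0,1)$, $L>0$ and $\xb^*\in\RR^d$. With probability at least $1-\td-\PP(\max_{t\le T}l(\xb_t)>L)$,
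\begin{equation}\label{eq:main}
f(\overline\xb_\tau)-f(\xb^*)\le C\cdot\frac{M_1\|\sbb_\tau\|_2+M_4+\sqrt{M_2\|\sbb_\tau\|_2^2+M_3}}{T},
\end{equation}
where $C=30\kappa^2+6\beta_1/(1-\lambda)$ and
\[
M_1=\frac{(D_\tau^2+\eta_0^2)\sqrt d}{\eta_0}\,\Lambda,\qquad
M_2=\Db_\tau^2\Lambda^2\theta_\tau,\qquad
M_3=L^2\Db_\tau^2\Lambda^2\theta_\tau^2,\qquad
M_4=\frac{D_\tau^2\delta d}{\eta_0}\,\Lambda .
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Since $\theta_\tau\le\theta_T$, this gives Theorems 3.2 and 4.1 of \citet{tao}, with the same output, the same probability and an arbitrary reference point. It differs from their printed formulas in four places. In each, we keep something that is present in their derivation.
\begin{enumerate}
\item[(i)] We have $\Lambda$ in place of $\log(\eta_T/\eta_0)$. The lemma that they quote is stated with $\log_+=1+\log$.
\item[(ii)] We keep $M_4$ for Adam++. They display it for AdaGrad++, and for Adam++ their proof moves it into the $O(\cdot)$.
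\item[(iii)] Our $M_3$ contains $\Db_\tau^2$. In the concluding estimates of both of their proofs, $\Db_\tau$ multiplies the entire square root.
\item[(iv)] Our $M_1$ contains $\eta_0^2$. They drop it by treating $2D_t+\eta_0$ as $O(D_t)$. It changes $M_1$ by a factor of at most $5$ when $\eta_0\le2D_\tau$, which is automatic once $\eta_\tau>\eta_0$.
\end{enumerate}
Appendix~\ref{app:discussion} shows that undoing any one of these makes the bound false.

The rates discussed by \citet{tao} follow by substitution. Suppose that $l\le G$ and take $L=G$. If $\eta_0\le 2D_\tau$ and $\|\sbb_\tau\|_2=O(GT^{1/2-\alpha})$ with $\alpha\in[0,1/2)$, then $\Db_\tau\le\sqrt d\,D_\tau$ shows that the bound \eqref{eq:main} is
\[
\tilde O\bigg(\frac{D_\tau^2}{\eta_0}\Big(\frac{G\sqrt d}{T^{1/2+\alpha}}+\frac{\delta d}{T}\Big)\bigg).
\]

\section{Conclusion}

The convex guarantees for AdaGrad++ and Adam++ follow from one short argument. It uses only two properties of the preconditioner: it is nondecreasing, and it dominates a multiple of the AdaGrad preconditioner. As in the original theorems, the bound depends on the realized distances $D_\tau$ and $\Db_\tau$, and we do not claim that these stay bounded.

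\appendix
\section*{\centering Appendix}

\section{Related Work}

In this section, we describe the closest literature and the ideas that we take from it.

\medskip
\noindent\textbf{Parameter-free optimization.} The algorithms and the form of the guarantee are due to \citet{tao}. The outline of both their proof and ours comes from \citet{ivgi}. This includes weighting the regret by $\eta_k$, selecting $\tau$, and normalizing the noise by $\Db_k$ before removing the monotone weights by summation by parts. Lemma~\ref{lem:weights} is a variant of their Lemma~3; see also \citet[Lemma~11]{defazio} and \citet[Lemma~A.1]{dada}. Those versions give the order $\Lambda/T$ once $T$ is large compared with $\Lambda$. Using $\eta_{\tau-1}$ in place of $\eta_\tau$ removes that restriction.

\medskip
\noindent\textbf{Adaptive gradient methods.} Step~2 of our proof is the classical calculation of \citet{duchi} and \citet{mcmahan}, applied to the momenta. The maximum in Case~2 comes from AMSGrad \citep{reddi}. \citet{phuong} pointed out that $1/(1-\beta_{1k})$ cannot simply be replaced by $1/(1-\beta_1)$ in a telescoping sum whose terms have both signs. That replacement also occurs in Appendix~D of \citet{tao}; in our proof the factor never enters that sum.

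\citet{alacaoglu} simplified the regret analysis of Adam-type methods and extended it to constant momentum, and Appendix~\ref{app:constant} uses their decomposition. For AMSGrad, their bound on $\sum_km_k^2/s_k$ still requires $\beta_1<\sqrt{\beta_2}$ and contains a factor $\sqrt{1+\log T}$. Our bound \eqref{eq:steps} has neither. The comparison \eqref{eq:energy} behind it is elementary, but we have not seen it used in this way. For methods with a prescribed learning rate, \citet{defossez} give a simple nonconvex analysis, and \citet{ou} give recent upper and lower bounds in the convex setting.

\medskip
\noindent\textbf{Martingale concentration.} Lemma~\ref{lem:noise} is of a known type, and much sharper results appear in \citet{howard}. Its proof combines two standard devices. One is the inequality $\log(1+z)\ge z-z^2$, used by \citet{cesabianchi} and applied to martingales by \citet{wintenberger}. The other is a union bound over a geometric grid.

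\section{Further Discussion on the Statement}\label{app:discussion}

We show that \eqref{eq:main} fails if any one of (i)--(iv) is undone, even when $C$ may depend on $d,\eta_0,\delta,\beta_1,\beta_2,\lambda$. These examples are not used in the proof. Throughout, $d=\eta_0=\delta=1$, $x^*=0$, $\td=1/2$ and $l\equiv L$.

\medskip
\noindent\textbf{Items (i) and (ii).} Take $f(x)=L|x|$ with exact subgradients, $L=1/(2T)$ and $x_0=1$. By induction, $\eta_t=1$, every step has length at most $L$, and $x_t\in[1/2,1]$ for $t\le T$. Hence $\tau=T$, the gap is at least $L/2$, and $s_T\le L\sqrt{T+1}$. With $\log(\eta_T/\eta_0)$ in place of $\Lambda$, the bound would be $0$. Without $M_4$, it would be $o(L)$ as $T\to\infty$.

\medskip
\noindent\textbf{Item (iii).} Take $T=1$, $x_0=R$, $L=R^2$ and $f(x)=L|x|/4$. The oracle returns $L\operatorname{sign}(x)$ with probability $1/4$ and $0$ otherwise, independently at each call. With probability $9/16>\td$ we have $g_0=g_1=0$. Then $s_1=0$ and the gap is $R^3/4$. Without $\Db_\tau^2$ in $M_3$, the bound would be $O(R^2)$ as $R\to\infty$.

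\medskip
\noindent\textbf{Item (iv).} Run AdaGrad++ on $f(x)=L|x|$ with exact subgradients, $L=T^{-3/4}$ and $x_0=3L/4$, where $T$ is large and even. While $\eta_k=1$, the step lengths are $a_k=L/(1+L\sqrt{k+1})$. They decrease and equal $(1-o(1))L$ uniformly in $k\le T$. Thus $0\le\sum_{j<n}(a_{2j}-a_{2j+1})\le a_0-a_T=o(L)$ for $2n\le T$. By induction, the iterates alternate between $(3/4+o(1))L$ and $(-1/4+o(1))L$, and $\eta_k$ stays equal to $1$. Hence $\tau=T$, $D_\tau=3L/4$, and the gap is $(1/4+o(1))L^2$. Without $\eta_0^2$ in $M_1$, the bound would be $o(L^2)$, with either version of $M_3$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The proof uses three short lemmas, all proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\yb_k=\xb_k-\xb^*$ and $\eta=\eta_{\tau-1}$. By convexity,
\begin{equation}\label{eq:split}
W_\tau\big(f(\overline\xb_\tau)-f(\xb^*)\big)\le
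\underbrace{\sum_{k<\tau}\eta_k\langle\mb_k,\yb_k\rangle}_{I_1}
+\underbrace{\sum_{k<\tau}\eta_k\langle\gb_k-\mb_k,\yb_k\rangle}_{I_2}
+\underbrace{\sum_{k<\tau}\eta_k\langle\bar\gb_k-\gb_k,\yb_k\rangle}_{I_3}.
\end{equation}
In Steps 1 and 2 we fix a coordinate and omit its index.

\medskip
\noindent\textbf{Step 1: comparing sums of squares.} We claim that for every $t$,
\begin{equation}\label{eq:energy}
\sigma_t^2:=\sum_{k\le t}m_k^2\le\sum_{k\le t}g_k^2\le\kappa^2s_t^2 .
\end{equation}
Convexity of the square gives $m_k^2\le\beta_{1k}m_{k-1}^2+(1-\beta_{1k})g_k^2$. Divide by $1-\beta_{1k}$. Since $c_k=\beta_{1k}/(1-\beta_{1k})$ is nonincreasing, we get
\[
m_k^2\le g_k^2+c_km_{k-1}^2-c_{k+1}m_k^2,
\]
which telescopes to the first inequality. The second is an equality in Case~1. In Case~2, it follows by summing $(1-\beta_2)g_k^2\le v_k\le s_t^2/(t+1)$ over $k\le t$. The two cases play no further role.

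\medskip
\noindent\textbf{Step 2: the term $I_1$.} Let $h_k=\delta+s_k$ and $\sigma_{-1}=0$. By \eqref{eq:energy}, we have $m_k^2=\sigma_k^2-\sigma_{k-1}^2\le2\kappa h_k(\sigma_k-\sigma_{k-1})$, so
\begin{equation}\label{eq:steps}
\sum_{k<\tau}\frac{m_k^2}{h_k}\le2\kappa\sigma_{\tau-1}\le2\kappa^2s_\tau .
\end{equation}
Squaring the update $y_{k+1}=y_k-\eta_km_k/h_k$ gives
\[
\eta_km_ky_k=\frac{h_k}{2}\,(y_k^2-y_{k+1}^2)+\frac{\eta_k^2m_k^2}{2h_k}.
\]
Sum over $k<\tau$. Lemma~\ref{lem:abel} applies to the first term because $y_0^2,\dots,y_\tau^2\in[0,D_\tau^2]$, and \eqref{eq:steps} bounds the second. Adding up the coordinates, we obtain
\[
I_1\le\tfrac12D_\tau^2\big(\delta d+\|\sbb_\tau\|_1\big)+\kappa^2\eta^2\|\sbb_\tau\|_1 .
\]

\medskip
\noindent\textbf{Step 3: the term $I_2$.} Let $E$ be the event $\max_{t\le T}l(\xb_t)\le L$. On $E$, every $\gb_k$ has norm at most $L$, and hence so does every $\mb_k$. Since $\gb_k-\mb_k=\beta_1\lambda^k(\gb_k-\mb_{k-1})$,
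\[
I_2\le\frac{2\beta_1}{1-\lambda}\,\eta L\Db_\tau\qquad\text{on }E.
\]

\medskip
\noindent\textbf{Step 4: the term $I_3$.} Let $\xi_k=\mathbf 1\{l(\xb_k)\le L\}\,\langle\gb_k,\yb_k\rangle/\Db_k$, with $0/0=0$, and let $N_t=\sum_{k<t}(\xi_k-\EE[\xi_k\mid\cF_k])$. Then $|\xi_k|\le L$, and \eqref{eq:energy} gives $\sum_{k<\tau}\xi_k^2\le\sum_{k<\tau}\|\gb_k\|_2^2\le\kappa^2\|\sbb_\tau\|_2^2$. Lemma~\ref{lem:noise} holds for all times at once, so with probability at least $1-\td$,
\[
\max_{0\le t\le\tau}|N_t|\le5\kappa B,\qquad\text{where } B=\sqrt{\theta_\tau\|\sbb_\tau\|_2^2+L^2\theta_\tau^2}.
\]
Since $\xb_k$ and $\Db_k$ are $\cF_k$-measurable, on $E$ we have $I_3=\sum_{k<\tau}\eta_k\Db_k(N_k-N_{k+1})$. The weights $\eta_k\Db_k$ are nondecreasing. When both events hold, Lemma~\ref{lem:abel} therefore gives
\[
I_3\le10\kappa\,\eta\Db_\tau B .
\]

\medskip
\noindent\textbf{Step 5: conclusion.} Insert the three bounds into \eqref{eq:split}, and use $\eta/W_\tau\le3\Lambda/T$ from Lemma~\ref{lem:weights}. With probability at least $1-\td-\PP(E^c)$,
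\begin{equation}\label{eq:explicit}
f(\overline\xb_\tau)-f(\xb^*)\le\frac{3\Lambda}{T}\bigg[\frac{D_\tau^2(\delta d+\|\sbb_\tau\|_1)}{2\eta}+\kappa^2\eta\|\sbb_\tau\|_1+\frac{2\beta_1L\Db_\tau}{1-\lambda}+10\kappa\Db_\tau B\bigg].
\end{equation}
For $k\le\tau$ we have $\|\xb_k-\xb_0\|_2/\sqrt d\le\|\xb_k-\xb_0\|_\infty\le2D_\tau$. Hence $\eta_0\le\eta\le\max\{\eta_0,2D_\tau\}\le(D_\tau^2+\eta_0^2)/\eta_0$. Together with $\|\sbb_\tau\|_1\le\sqrt d\,\|\sbb_\tau\|_2$ and $L\le B$, this turns \eqref{eq:explicit} into \eqref{eq:main}.
\end{proof}

\section{Convergence Analysis for Constant Momentum}\label{app:constant}

Only Step~3 used $\lambda<1$. Replacing it by the decomposition of \citet[Lemma~1]{alacaoglu} gives the following extension.

\begin{theorem}\label{thm:constant}
For $\lambda=1$, Theorem~\ref{thm:main} holds with $C=30\kappa^2/(1-\beta_1)$.
\end{theorem}

\begin{proof}
Let $c=\beta_1/(1-\beta_1)$ and $p_k=\langle\mb_{k-1},\yb_k\rangle$. Since $\gb_k-\mb_k=c(\mb_k-\mb_{k-1})$,
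\[
\langle\gb_k-\mb_k,\yb_k\rangle=c\,(p_{k+1}-p_k)+c\,\eta_k\Big\langle\mb_k,\frac{\mb_k}{\delta+\sbb_k}\Big\rangle .
\]
On $E$ we have $|p_k|\le L\Db_\tau$ for $k\le\tau$. Lemma~\ref{lem:abel} and \eqref{eq:steps} then give $I_2\le2c\eta(L\Db_\tau+\kappa^2\eta\|\sbb_\tau\|_1)$. So \eqref{eq:explicit} holds with the third term in the bracket replaced by $2c(L\Db_\tau+\kappa^2\eta\|\sbb_\tau\|_1)$. The rest of Step~5 yields \eqref{eq:main} with $C=30\kappa^2(1+c)$.
\end{proof}

\section{Auxiliary lemmas}\label{app:lemmas}

In this section, we prove the three lemmas used above.

\begin{lemma}[Summation by parts]\label{lem:abel}
If $0\le w_0\le\dots\le w_{t-1}$ and $a_0,\dots,a_t$ lie in an interval of length $A$, then $\big|\sum_{k<t}w_k(a_k-a_{k+1})\big|\le Aw_{t-1}$.
\end{lemma}

\begin{proof}
With $w_{-1}=0$, the sum equals $\sum_{k<t}(w_k-w_{k-1})(a_k-a_t)$.
\end{proof}

\begin{lemma}\label{lem:weights}
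Let $0<\eta_0\le\dots\le\eta_T$, and let $\tau$ maximize $W_t/\eta_t$ over $1\le t\le T$. Then $\eta_{\tau-1}/W_\tau\le3\Lambda/T$.
\end{lemma}

\begin{proof}
Let $\rho=W_\tau/\eta_{\tau-1}\ge1$ and $U_t=W_t+\rho\eta_0$. For $t\le T$ we have $W_t/\eta_t\le W_\tau/\eta_\tau\le\rho$, so $U_t\le2\rho\eta_t$. Therefore $U_{t+1}=U_t+\eta_t\ge(1+\frac1{2\rho})U_t$. Using $\log(1+z)\ge z/(1+z)$, we conclude that
\[
\frac{T}{3\rho}\le T\log\Big(1+\frac1{2\rho}\Big)\le\log\frac{U_T}{U_0}\le\log\frac{2\eta_T}{\eta_0}\le\Lambda .\qedhere
\]
\end{proof}

The last lemma uses the inequality of \citet{ville}: a nonnegative supermartingale with $Z_0=1$ satisfies $\PP(\max_{t\le T}Z_t\ge z)\le1/z$ for every $z>0$. This is Markov's inequality for the process stopped when it first reaches $z$.

\begin{lemma}\label{lem:noise}
For $0\le k<T$, let $\xi_k$ be $\cF_{k+1}$-measurable with $|\xi_k|\le L$. Put $\mu_k=\EE[\xi_k\mid\cF_k]$, $N_t=\sum_{k<t}(\xi_k-\mu_k)$ and $V_t=\sum_{k<t}\xi_k^2$. With probability at least $1-\td$,
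\[
|N_t|\le5\sqrt{\theta_tV_t+L^2\theta_t^2}\qquad\text{for all }1\le t\le T.
\]
\end{lemma}

\begin{proof}
For $|a|\le1/(2L)$, the product $Z_t=\prod_{k<t}(1+a\xi_k)e^{-a\mu_k}$ is a positive supermartingale, because $(1+a\mu_k)e^{-a\mu_k}\le1$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $\log Z_t\ge aN_t-a^2V_t$. Apply Ville's inequality at level $4j^2/\td$ for each $a=\pm1/(2^jL)$, $j=1,2,\dots$. Outside an event of probability at most $2\sum_j\td/(4j^2)<\td$,
\[
|N_t|\le2^jL\log\frac{4j^2}{\td}+\frac{V_t}{2^jL}\qquad\text{for all }j\ge1\text{ and }t\le T.
\]
Given $t$, let $R=\sqrt{L^2+V_t/\theta_t}$ and choose $j\ge1$ with $R<2^jL\le2R$. As $V_t\le tL^2$ and $\theta_t\ge1$, we have $2^j\le2\sqrt{t+1}\le6t$. Thus $j\le2\log(6t)$, and so $\log(4j^2/\td)\le2\theta_t$. It follows that $|N_t|\le4R\theta_t+V_t/R\le5R\theta_t$, as claimed.
\end{proof}

\end{document}
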